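\documentclass[aps,pre,reprint,amssymb,amsmath]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Universality of the Hysteretic Onset of Collective Oscillations in Finite Populations of Attractively Coupled Active Rotators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the onset of collective oscillations in a population of active rotators with attractive global sine coupling, in the absence of noise, delay and phase lag. For a uniform frequency distribution, Klinshov and Franovi\'c found that the transition may be a SNIPER bifurcation or may be hysteretic, and asked how this depends on the distribution. We prove that both scenarios occur for every finite population size $N\geq2$, every coupling strength and every nonconstant frequency profile, each on an interval of mean frequencies. The fold curve of the rest state always carries a fold-homoclinic point. Next to it, the rest state coexists with a stable oscillation in which every unit fires once per period. We do not estimate the size of this domain, which may shrink as $N$ grows. We further prove that, for suitable profiles, the bistability reaches populations in which all units are excitable, so that stable collective oscillations need no pacemaker. This holds for every $N\geq3$ when the coupling $K$ equals the excitability threshold $a$. Whenever $0<K<2a$, it holds for all large $N$, and in the continuum limit for smooth densities with two narrow peaks.
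\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A population of identical excitable units at rest may begin to fire in unison once its members are made different from one another. The standard model of this effect is an assembly of globally coupled active rotators \cite{SK86} with distributed natural frequencies. In the classical picture \cite{TSTC07,LCT10}, increasing the diversity destroys the rest state in a saddle-node bifurcation on an invariant circle (SNIPER). The collective mode starts with an infinite period, and it stops at the same threshold when the diversity is lowered again. Approximate theories and simulations indicate that this scenario is shared by a wide class of frequency distributions.

Klinshov and Franovi\'c \cite{KF19} found a second scenario. Combining the Ott-Antonsen reduction \cite{OA08} with numerical analysis for a uniform distribution, they showed that the SNIPER curve ends at a fold-homoclinic point. Beyond this point the rest state coexists with an oscillation, which is terminated by a saddle-homoclinic bifurcation, so the transition is \emph{hysteretic}. They closed by asking what becomes of this structure for substantially different distributions, for instance bimodal ones.

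The same organizing point is known for identical noisy rotators \cite{SSK88}, and for Lorentzian heterogeneity, where the macroscopic dynamics is planar \cite{CS08,PDRDM19}. The closest mathematical results are planar as well. Baesens, MacKay and their coauthors described the global bifurcations of families of flows on the two-torus \cite{BGKM91,BM18}, and found coexisting resting and periodic attractors for two weakly coupled units near a SNIPER bifurcation \cite{BM13}. Rigorous studies of large populations \cite{GPPP12,GLP14} rely on noise and on small parameters. We know of no result that establishes hysteresis for an arbitrary number of units with arbitrarily distributed frequencies.

Here we answer the question of \cite{KF19} for the onset of oscillations in finite populations with attractive sine coupling and without noise, delay or phase lag. We prove that \emph{the hysteretic scenario cannot be avoided}. For any size $N\geq2$, coupling strength and nonconstant frequency profile, the plane of mean frequency and diversity contains a SNIPER arc, a fold-homoclinic point, and a domain of bistability between a fold curve and a saddle-homoclinic curve (Theorem \ref{th1}). No symmetry or reduction of dimension is required. The oscillation we obtain entrains all the units. It thus differs from the small cycle of \cite{KF19}, which is born in a Hopf bifurcation of the continuum limit.

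We then ask how far the bistability can extend. In the noiseless populations of \cite{TSTC07,LCT10,KF19}, collective firing involves some \emph{pacemakers}, that is, units which oscillate in isolation. Purely excitable populations are known to oscillate under noise \cite{SK86,GPPP12}, under repulsive coupling \cite{TZT08,ZT16}, or when each cell has several variables \cite{S74}. We prove that none of these is needed. For suitable two-peaked profiles, and for coupling below twice the excitability threshold, attractive coupling alone sustains stable collective firing in a sufficiently large population without any pacemaker. Three units suffice when the coupling equals the threshold (Theorem \ref{th2} and Corollary \ref{cor}).

Several of our tools are classical. The analysis of equilibria adapts that of locked states in the Kuramoto model \cite{MS05,VM08,BDP12}. The local unfolding of a fold-homoclinic point is known \cite{S87,CL90}, and we reprove the part we need without a transversality assumption on the loop. Bounding connecting orbits by their action comes from the Morse theory of multivalued functions \cite{N81}. Our contribution is to show that, in this model, these ingredients force the global bifurcations.

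In Section \ref{sec2} we introduce the model and its energy balance. Section \ref{sec3} determines the domain of the rest state. The two scenarios are established in Section \ref{sec4}, and the oscillations without pacemakers in Section \ref{sec5}. Section \ref{sec6} treats a small spread of frequencies and the continuum limit, and Section \ref{sec7} summarizes the results and their limits.

\section{Model dynamics and the energy balance}\label{sec2}

We consider $n\geq2$ phases governed by
\begin{equation}
\dot\theta_j=F_j(\theta)=\omega_j-a\sin\theta_j-K\sum_{l=1}^n m_l\sin(\theta_j-\theta_l),\label{model}
\end{equation}
where $a,K>0$, and the weights $m_j>0$ sum to one. For $n=N$ and $m_j=1/N$, this is the model of \cite{KF19} without noise, delay and phase lag. General weights describe groups of identical units that move together. An isolated unit is excitable if $|\omega_j|<a$. We write
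\begin{equation}
\omega_j=\Omega+\Delta\xi_j,\qquad \sum_j m_j\xi_j=0,\qquad \xi\neq0 .
\end{equation}
The \emph{profile} $\xi$ is fixed and otherwise arbitrary. The control parameters $p=(\Omega,\Delta)$ are the mean frequency and the diversity $\Delta\geq0$.

In terms of the order parameter $R=\sum_j m_je^{i\theta_j}$ and the total field $H=a+KR$, one has $F_j=\omega_j+\Im(He^{-i\theta_j})$. The Jacobian is
\begin{align}
J_{jl}&=\Lambda_j\delta_{jl}+Km_l\cos(\theta_j-\theta_l),\nonumber\\
\Lambda_j&=-\Re(He^{-i\theta_j}).\label{jac}
\end{align}
It is self-adjoint for the product $\langle x,y\rangle=\sum_j m_jx_jy_j$, whose norm we denote by $\|\cdot\|$. With $\one=(1,\dots,1)$,
\begin{equation}
\langle F,\one\rangle=\Omega-a\Im R .\label{mean}
\end{equation}

We follow the phases on the real line, and count equilibria modulo $2\pi$. A periodic solution has \emph{class} $c\in\mathbb Z^n$ if $\theta(t+T)=\theta(t)+2\pi c$. Similarly, a homoclinic loop has class $c$ if $\theta(+\infty)=\theta(-\infty)+2\pi c$. A \emph{collective cycle} is a periodic solution of class $\one$, on which every unit fires once per period.

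Throughout, \emph{stable} means exponentially stable, orbitally so for cycles. The quantity $\Lambda_j$ is the growth rate of a small phase difference within group $j$. Accordingly, we call a cycle \emph{stable against splitting} if $\int_0^T\Lambda_j\,dt<0$ for all $j$.

On $\mathbb R^n$, the system \eqref{model} is the gradient flow of
\begin{equation}
V(\theta)=-\langle\omega,\theta\rangle-a\Re R-\tfrac K2|R|^2 ,
\end{equation}
so that $\dot V=-\|\dot\theta\|^2$. Hence a loop of class $\one$, or one period of a collective cycle, has the \emph{action}
\begin{equation}
\int\|\dot\theta\|^2dt=2\pi\Omega ,\label{action}
\end{equation}
however long it takes.

\section{Stationary solutions and their stability}\label{sec3}

The main point of this section is that the stable equilibrium is the last one to disappear. At its fold, there is no other equilibrium on the whole torus.

\begin{proposition}\label{rest}
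There is a continuous concave function $\Delta_F$ on $[-a,a]$, which vanishes at $\pm a$ and is positive and analytic in between, with the following properties.

(a) Equilibria exist if and only if $|\Omega|\leq a$ and $\Delta\leq\Delta_F(\Omega)$.

(b) For $\Delta<\Delta_F(\Omega)$ there is exactly one stable equilibrium, the \emph{rest state}. It has all $\Lambda_j<0$.

(c) For $\Delta=\Delta_F(\Omega)$ there is exactly one equilibrium. It is a nondegenerate saddle-node, whose other eigenvalues and all $\Lambda_j$ are negative. For $|\Omega|<a$, it is unfolded transversally by $\Delta$.
\end{proposition}

\begin{proof}
\emph{Self-consistency.} At an equilibrium, write $H=\sqrt s\,e^{i\beta}$. The case $s=0$ requires $\omega=0$, and is unstable since then $J_{jj}>0$. For $s>0$,
\begin{equation}
\sqrt s\,e^{i(\theta_j-\beta)}=\sigma_j\kappa_j+i\omega_j,\qquad \kappa_j=\sqrt{s-\omega_j^2},
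\end{equation}
with signs $\sigma_j=\pm1$. The relation $H=a+KR$ becomes $a\sqrt s\sin\beta=K\Omega$ together with
\begin{equation}
s=K\sum_j m_j\sigma_j\kappa_j+\sigma_0q,\qquad q=\sqrt{a^2s-K^2\Omega^2},\label{sc}
\end{equation}
where $\sigma_0$ is the sign of $\cos\beta$. Define
\begin{equation}
G(s,p)=s-K\sum_j m_j\kappa_j-q
\end{equation}
wherever all the radicands are nonnegative. The radicands are concave in $(s,p)$, so $G$ is jointly convex. Moreover, $G_{ss}>0$, while $G_s\to-\infty$ at the lower end of the range of $s$ and $G_s\to1$ at infinity. Thus $G(\cdot,p)$ has a unique minimizer $s_*$, at which $q$ and all $\kappa_j$ are positive. The minimum $D(p)$ is convex and analytic.

Every solution of \eqref{sc} satisfies $G(s,p)\leq0$. Conversely, every positive root of $G$ gives an equilibrium with all signs positive. Therefore equilibria exist exactly when $D\leq0$. If $D=0$, then \eqref{sc} forces $s=s_*$ and all signs to be positive, so the equilibrium is unique.

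The set $D\leq0$ is bounded, because equilibria require $|\omega_j|\leq a+K$. By \eqref{mean}, it lies in the strip $|\Omega|\leq a$ and meets the edges of the strip only at $\Delta=0$. Since $D(0,0)=-(a+K)^2/4$ and $D(\pm a,0)=0$, convexity gives $D(\Omega,0)<0$ for $|\Omega|<a$. Hence $D(\Omega,\cdot)$ has a unique positive root $\Delta_F(\Omega)$, and $D_\Delta>0$ there. This proves (a) and the stated properties of $\Delta_F$.

\emph{Spectrum.} Stability requires $J_{jj}<0$ and $\langle\one,J\one\rangle=-a\Re R<0$. So all signs, all $\kappa_j$ and $q$ must be positive. In that case $\Lambda_j=-\kappa_j$, and
\[
J_{jl}=-\kappa_j\delta_{jl}+Km_l(\kappa_j\kappa_l+\omega_j\omega_l)/s .
\]
By the Schur complement, the numbers of positive and of zero eigenvalues of $J$ equal the numbers of negative and of zero eigenvalues of
\begin{equation}
\begin{pmatrix}q&-K\Omega\\[2pt]-K\Omega&\;2s-q-Ks\sum_j m_j/\kappa_j\end{pmatrix}.
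\end{equation}
The first entry is positive, and the determinant equals $2qsG_s$. Thus the equilibrium is stable exactly when $G_s>0$, which selects the largest root of $G$ and proves (b). At $D=0$, there is a simple zero eigenvalue and all the others are negative.

\emph{Nondegeneracy.} Let $D=0$, and consider near $s_*$ the curve
\[
\theta_j(s)=\arcsin\frac{K\Omega}{a\sqrt s}+\arcsin\frac{\omega_j}{\sqrt s}.
\]
Substitution gives $F(\theta(s))=\omega\,G/s$. The tangent $e=\theta'(s_*)$ satisfies
\[
\langle e,\omega\rangle=-\frac1{2s}\Big(\frac{K\Omega^2}{q}+\sum_j\frac{m_j\omega_j^2}{\kappa_j}\Big)<0 .
\]
Differentiating $F(\theta(s))$ once gives $Je=0$. Differentiating twice gives $\langle e,F''(e,e)\rangle=\langle e,\omega\rangle G_{ss}/s\neq0$. For $|\Omega|<a$, differentiating the same identity in $\Delta$ gives $\langle e,\partial_\Delta F\rangle=\langle e,\omega\rangle D_\Delta/s\neq0$. This proves (c).
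\end{proof}

\section{Classical and hysteretic onset of collective oscillations}\label{sec4}

Exactly one trajectory leaves the saddle-node of Proposition \ref{rest}. We call it the \emph{separatrix} $\Gamma$. It describes what the population does when the rest state is lost. Slightly below the fold, $\Gamma$ denotes the unstable branch of the saddle that points away from the rest state.

\begin{theorem}\label{th1}
Fix any $n\geq2$, any $a,K>0$, any weights and any profile $\xi\neq0$.

(a) \emph{Classical scenario.} For all $\Omega<a$ close enough to $a$, the fold is a SNIPER bifurcation. For $\Delta$ slightly above $\Delta_F(\Omega)$, there is a stable collective cycle with a period of order $(\Delta-\Delta_F)^{-1/2}$.

(b) \emph{Fold-homoclinic point.} There is $\Omega_*\in(0,a)$ such that, at $(\Omega_*,\Delta_F(\Omega_*))$, the separatrix is a loop of class $\one$ that returns along the strong stable manifold of the saddle-node.

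(c) \emph{Hysteretic scenario.} For all $\Omega<\Omega_*$ close enough to $\Omega_*$, there is $\Delta_{SH}(\Omega)\in(0,\Delta_F(\Omega))$ such that a stable collective cycle exists and attracts $\Gamma$ whenever
\begin{equation}
\Delta_{SH}(\Omega)<\Delta\leq\Delta_F(\Omega).
\end{equation}
At $\Delta_{SH}$ the cycle ends in a saddle-homoclinic loop, and slightly below $\Delta_{SH}$ the separatrix tends to the rest state. The function $\Delta_{SH}$ is continuous and tends to $\Delta_F(\Omega_*)$ as $\Omega\to\Omega_*$.

All these cycles are stable against splitting.
\end{theorem}

In case (c), a resting population whose diversity is increased jumps at $\Delta_F$ to an oscillation of finite period. When the diversity is decreased again, the oscillation survives down to $\Delta_{SH}$.

\subsection{Dynamics near a loop}

Fix a point $p_*$ on the fold curve. We use the reduction theorem for an equilibrium with one zero eigenvalue and the others negative \cite[Chap.~5]{SSTC98}. It provides local coordinates $(u,v)\in\mathbb R\times\mathbb R^{n-1}$, depending on $p$ and of any prescribed finite smoothness, in which
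\begin{equation}
\dot u=f(u,p),\qquad \dot v=A(u,v,p)\,v .\label{chart}
\end{equation}
Here $f=f_u=0$ at $(0,p_*)$, and we orient $u$ so that $f_{uu}>0$. Choose $\gamma>0$ and a small box $\mathcal B=\{|u|\leq\delta,\,|v|\leq\delta\}$ such that, for $p$ near $p_*$,
\begin{equation}
\partial_v(Av)\leq-\gamma,\qquad |f_u|\leq\gamma/2,\qquad \Lambda_j\leq-\gamma\label{rates}
\end{equation}
in $\mathcal B$. The first inequality is meant for quadratic forms. Trajectories can leave $\mathcal B$ only through the face $\Sigma=\{u=\delta\}$.

When equilibria exist, they lie at $v=0$ and at the zeros $u_-\leq u_+$ of $f$. These are the rest state and the saddle, which coincide on the fold curve. The separatrix starts as $\{u>u_+,\,v=0\}$, so it crosses $\Sigma$ at $v=0$.

Suppose that, at $p_*$, the separatrix is a loop of some class $c$. Fix a time after its passage through $\Sigma$ from which on it stays in the interior of $\mathcal B+2\pi c$. For the trajectory starting at $v\in\Sigma$, let $h(v,p)$ be its $u$ coordinate in $\mathcal B+2\pi c$ at that time. This function is smooth near $(0,p_*)$. When equilibria exist, we put
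\begin{equation}
d(p)=h(0,p)-u_+(p).
\end{equation}
The function $d$ is continuous, and $d(p_*)\leq0$. The case $d(p_*)<0$ is a SNIPER loop. The case $d(p_*)=0$ means that the loop returns along the strong stable manifold $u=0$.

\begin{lemma}\label{loop}
The following holds for all $p$ close enough to $p_*$.

(i) If $d(p)\leq0$, then $\Gamma$ tends to an equilibrium in $\mathcal B+2\pi c$, namely to $u_-$ if $d<0$ and to $u_+$ if $d=0$.

(ii) If $d(p)>0$, then $\Gamma$ tends to a stable periodic solution of class $c$, whose period diverges as $d\to0$.

(iii) If $d(p_*)<0$ and there is no equilibrium at $p$, then there is a stable periodic solution of class $c$ near the loop.

The periodic solutions in (ii) and (iii) are stable against splitting.
\end{lemma}

\begin{proof}
Part (i) follows directly from \eqref{chart}.

If $h(v,p)$ lies to the right of all zeros of $f$, the trajectory reaches $\Sigma+2\pi c$ after a further time $\tau$. This defines a return map $\Pi(v)$. We claim that
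\begin{equation}
|\Pi|\leq\delta e^{-\gamma\tau},\qquad |\Pi'|\leq Ce^{-\gamma\tau/2},\label{contr}
\end{equation}
with $C$ independent of $v$ and $p$. Indeed, at time $t$ of the passage, \eqref{rates} gives $|v|\leq\delta e^{-\gamma t}$. A variation of $u$ grows at most like $e^{\gamma t/2}$. A variation of $v$ is therefore damped at the rate $\gamma$ and forced by a term of order $e^{-\gamma t}e^{\gamma t/2}$, so it is $O(e^{-\gamma t/2})$. Finally, the variation of $\tau$ is $O(e^{\gamma\tau/2})$, because $f(\delta,p)$ is bounded below. It enters $\Pi'$ multiplied by $\dot v=O(e^{-\gamma\tau})$. This proves \eqref{contr}.

In case (ii), $d(p)$ is small, because $d(p_*)\leq0$. There is a constant $c_0>0$ such that $d/2\leq h-u_+\leq2d$ on the ball $|v|\leq c_0d$. The distance $u-u_+$ grows at most like $e^{\gamma t/2}$, so $e^{-\gamma\tau/2}=O(d)$. By \eqref{contr}, $\Pi=O(d^2)$ and $\Pi'=O(d)$ on this ball. Hence $\Pi$ maps the ball into itself as a contraction. Its fixed point is the required solution, and it attracts the point $v=0$ of $\Gamma$.

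In case (iii), $h$ is negative on a fixed closed ball, and there $\tau\to\infty$ uniformly as $p\to p_*$. By \eqref{contr}, $\Pi$ is again a contraction of the ball.

In both cases, the orbit spends a bounded time outside the box and a long time inside it, where $\Lambda_j\leq-\gamma$. This gives stability against splitting.
\end{proof}

\subsection{Continuation along the fold curve}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $E$ be the set of $\Omega\in[0,a]$ for which the separatrix at $(\Omega,\Delta_F(\Omega))$ is a loop of class $\one$.

At $(a,0)$, the separatrix is the synchronous solution $\dot\theta_j=a(1-\sin\theta_j)$, running from $\pi/2$ to $5\pi/2$. It returns at an algebraic rate, so $d<0$. The same then holds at the nearby points of the fold curve, and $E$ contains an interval ending at $a$. At each of these points with $\Omega<a$, Lemma \ref{loop}(iii) gives the stable cycle. Its period is $\int_{-\delta}^{\delta}du/f+O(1)$, which is of order $(\Delta-\Delta_F)^{-1/2}$ by Proposition \ref{rest}(c). This proves (a).

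We next show that \emph{$E$ is closed}. Let $\Omega_k\in E$ tend to $\bar\Omega$, and let $\bar\Gamma$ be the separatrix at the limit. By \eqref{action}, the loops $\Gamma_k$ have action at most $2\pi a$. Started on $\Sigma$, they converge to $\bar\Gamma$ on finite time intervals, so $\bar\Gamma$ also has finite action. Since $\ddot\theta$ is bounded, it follows that $\dot\theta\to0$ along $\bar\Gamma$.

By Proposition \ref{rest}(c), the only zeros of $F$ are the translates of the saddle-node. Therefore $\bar\Gamma$ is a loop of some class $c$. Apply Lemma \ref{loop} to this loop. For large $k$, the separatrix $\Gamma_k$ either is a loop of class $c$ or tends to a periodic solution. As $\Gamma_k$ is a loop of class $\one$, we conclude that $c=\one$ and $\bar\Omega\in E$.

The action of a loop is positive, so \eqref{action} shows that $0\notin E$. Hence
\begin{equation}
\Omega_*=\min E\in(0,a).
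\end{equation}
Apply Lemma \ref{loop} at $p_*=(\Omega_*,\Delta_F(\Omega_*))$. The values of $\Omega$ slightly below $\Omega_*$ are not in $E$, so they satisfy
\begin{equation}
d(\Omega,\Delta_F(\Omega))>0 .\label{dpos}
\end{equation}
Continuity gives $d(p_*)=0$, which is (b).

By Proposition \ref{rest}(c), $f_\Delta>0$ near $(0,p_*)$, while $f_u(u_+,p)$ is positive and small below the fold. Thus
\[
\partial_\Delta d=h_\Delta+f_\Delta/f_u>0
\]
below the fold and near $p_*$. Fix $\Delta_1$ slightly below $\Delta_F(\Omega_*)$. Then $d(\Omega_*,\Delta_1)<0$, and so $d(\Omega,\Delta_1)<0$ for nearby $\Omega$. Together with \eqref{dpos}, this shows that $d(\Omega,\cdot)$ has a unique zero $\Delta_{SH}(\Omega)$ between $\Delta_1$ and $\Delta_F(\Omega)$. By monotonicity, the zero depends continuously on $\Omega$ and tends to $\Delta_F(\Omega_*)$. Parts (i) and (ii) of Lemma \ref{loop} now give (c).
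\end{proof}

\section{Collective oscillations without pacemakers}\label{sec5}

If all $|\omega_j|<a$, the cube $[-\pi/2,\pi/2]^n$ is forward invariant and contains an equilibrium. Populations without pacemakers therefore lie inside the domain of the rest state. We now show that stable oscillations reach this region.

\begin{theorem}\label{th2}
Consider two groups with weights $1-\varepsilon$ and $\varepsilon$. Assume that either

(a) $K=a$ and $0<\varepsilon\leq1/3$, or

(b) $0<K<2a$ and $\varepsilon>0$ is small enough, depending on $K/a$.

Then there are frequencies $-a<\omega_2<\omega_1<a$ for which the rest state coexists with a stable collective cycle. The cycle is stable against splitting.
\end{theorem}

The following picture may help, although the proof does not use it. When the majority fires, it drags the less excitable minority just past its own threshold. The minority lingers there and fires late. In doing so, it pulls the majority, which has meanwhile recovered, over its threshold again. The majority then departs slowly, and perturbations decay during this stage. The delayed re-excitation resembles the echoes of excitable cables \cite{ER96}, but here it repeats forever.

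\subsection{Stability of slow cycles}

Rescale time so that $a=1$, and put $x=\theta_1-\pi/2$, $y=\theta_2-\pi/2$ and $\phi=x-y$. Then
\begin{align}
\dot x&=\omega_1-\cos x-\varepsilon K\sin\phi,\nonumber\\
\dot y&=\omega_2-\cos y+(1-\varepsilon)K\sin\phi .\label{two}
\end{align}
A cycle is stable, and stable against splitting, if the three functions
\begin{align}
\operatorname{tr}J&=\sin x+\sin y-K\cos\phi,\nonumber\\
\Lambda_1&=\sin x-(1-\varepsilon)K-\varepsilon K\cos\phi,\nonumber\\
\Lambda_2&=\sin y-\varepsilon K-(1-\varepsilon)K\cos\phi\label{three}
\end{align}
have negative averages along it. We look for such a cycle on the parameter segment
\begin{equation}
S=\{\omega_1=1,\;\;1-(1-\varepsilon)K\leq\omega_2\leq1\}.
\end{equation}
This segment lies on the boundary of the pacemaker-free square, and $\omega_2>-1$ on it. The following fact is verified in the Appendix.

\begin{lemma}\label{neg}
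Under the assumptions of Theorem \ref{th2}, the functions \eqref{three} are negative at every equilibrium with $(\omega_1,\omega_2)\in S$.
\end{lemma}

By compactness, there are $\eta>0$ and a bounded neighborhood of $S$ in which $\|F\|\leq\eta$ implies that all the functions \eqref{three} are below $-\eta$. By \eqref{action}, a collective cycle spends at most a time $2\pi\Omega/\eta^2$ per period in the region $\|F\|>\eta$. Hence there is $T_0$ such that, in this neighborhood, \emph{every collective cycle with period $T\geq T_0$ is stable, and stable against splitting}. We call these cycles slow, and those with $T<T_0$ fast.

\subsection{Existence of a slow cycle}

We use the Fuller index \cite{F67}. For a smooth flow on a compact manifold, consider the pairs consisting of a point and one of its positive periods. The index assigns a number to every compact and relatively open set of such pairs that contains no equilibrium. It is additive, and vanishes for the empty set. It is invariant under deformations of the vector field along which the family of sets remains compact and relatively open. It takes the same nonzero value, say $1$, on every exponentially stable orbit with its least period.

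Collective cycles form an open and closed subset of all such pairs, because the class is locally constant. Their periods are least periods, and are bounded below on bounded sets of parameters.

\begin{proof}[Proof of Theorem \ref{th2}]
Suppose that there is no slow cycle for any parameter in $S$. By compactness, there is then a connected neighborhood of $S$ in which no collective cycle has period exactly $T_0$. The index of the fast cycles is constant in this neighborhood.

At the lower end of $S$, one has $\dot y\leq0$ on the lines $y\in2\pi\mathbb Z$, so there are no collective cycles. Thus the fast cycles have index zero throughout the neighborhood.

Now take $\omega_1=\omega_2=1+\mu$ with a small $\mu>0$. By \eqref{mean}, all collective cycles have $T\leq2\pi/\mu$, and this bound persists when $\omega_1$ is increased. Once $\omega_1-\omega_2>2+K$, we have $\dot\phi>0$ everywhere, and there are no collective cycles. Thus the set of all collective cycles at $\omega_1=\omega_2=1+\mu$ has index zero.

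By additivity, the slow cycles at this point have index zero as well. However, each of them is stable and contributes $1$. There is also at least one of them, because the synchronous orbit $x=y$ has period $2\pi/\sqrt{2\mu+\mu^2}>T_0$. This is a contradiction.

Hence a slow cycle exists at some point of $S$. Its existence and both of its stability properties persist under small changes of the frequencies. We may therefore move to a point with $-1<\omega_2<\omega_1<1$, where the rest state exists as well.
\end{proof}

Some restriction on the coupling is needed, at least for solutions that come close to synchrony. Let all $|\omega_j|<a$. While the spread $\ell=\max_j\theta_j-\min_j\theta_j$ is at most $\pi$, its upper derivative is less than $2a+2a\sin(\ell/2)-K\sin\ell$. For $K\geq(2+\sqrt2)a$, the condition $\ell\leq\pi/2$ is therefore preserved in time. Under this condition, the leading phase cannot pass $\pi/2$ upward and the trailing phase cannot pass $-\pi/2$ downward, modulo $2\pi$. Such a population cannot keep firing.

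\section{Impact of a small frequency spread and the continuum limit}\label{sec6}

To treat finite and infinite populations together, label the units by $z\in[0,1]$ and consider
\begin{equation}
\dot\theta(z)=\omega(z)+\Im\big(He^{-i\theta(z)}\big),\quad H=a+K\!\int_0^1\! e^{i\theta}dz.\label{cont}
\end{equation}
This is a smooth differential equation in $L^\infty[0,1]$. It describes the characteristics of the continuity equation in \cite{KF19}, and the frequency distribution is the law of $\omega(z)$. Step functions on a partition into cells of measures $m_j$ form an invariant subspace, on which \eqref{cont} reduces to \eqref{model}. Stability now refers to uniformly small perturbations of the phases.

\begin{proposition}\label{robust}
Let $\omega^0$ be a step function for which \eqref{model} has the rest state and a stable collective cycle that is stable against splitting. Then \eqref{cont} has a stable equilibrium and a stable collective cycle for all $\omega$ close enough to $\omega^0$ in $L^\infty$.
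\end{proposition}

\begin{proof}
Split $L^\infty$ into the step functions and, for each $j$, the functions with zero mean supported on cell $j$. The linearization along the cycle preserves this splitting. It acts as \eqref{jac} on the first part, and as multiplication by $\Lambda_j(t)$ on the others. The derivative of the return map therefore has spectral radius less than one. In an equivalent norm, this map is a contraction of a small ball into its interior, and it remains so for nearby $\omega$. The same argument applies to the time-one map near the rest state, where all $\Lambda_j<0$.
\end{proof}

If $\omega$ is a step function on a finer partition, the two attractors lie in the corresponding invariant subspace. They are thus attractors of a finite population, and the admissible spread of frequencies does not depend on its size.

\begin{corollary}\label{cor}
(a) Consider $N$ units of equal weight. Let $K=a$ and $N\geq3$, or let $0<K<2a$ and $N$ be large enough. Then the rest state coexists with a stable collective cycle on a nonempty open set of frequency vectors in $(-a,a)^N$.

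(b) For every $0<K<2a$, there is a smooth bimodal density supported in $(-a,a)$ for which \eqref{cont} has a stable equilibrium and a stable collective cycle.

(c) For all $a,K>0$, consider the bounded profiles $\xi(z)$ with zero mean. Those for which \eqref{cont} has this bistability on a nonempty open set of $(\Omega,\Delta)$ contain a set that is open and dense in the $L^\infty$ norm.
\end{corollary}

\begin{proof}
For (a), apply Proposition \ref{robust} to Theorem \ref{th2} with $\varepsilon=1/N$. For (b), replace the two frequencies of Theorem \ref{th2} by narrow smooth peaks of masses $1-\varepsilon$ and $\varepsilon$. For (c), apply Proposition \ref{robust} to Theorem \ref{th1}(c), and note that nonconstant functions with finitely many values are dense.
\end{proof}

\section{Summary and Conclusion}\label{sec7}

For finite populations with attractive sine coupling and without noise, delay or phase lag, the existence of the two scenarios does not depend on the frequency distribution. The loop formed at the fold by nearly identical units has action $2\pi\Omega$, so it cannot persist down to zero mean frequency. It also cannot break on another equilibrium, because at the fold there is none. It must therefore turn into a stable cycle, which survives into the domain of the rest state.

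The same energy balance shows that sufficiently slow collective cycles inherit their stability from the equilibria. For two groups of units and $K<2a$, this yields stable collective firing with no pacemaker, provided that the less excitable group is small enough. The effect persists in the continuum limit for narrow bimodal densities, which is one answer to the question about bimodal distributions in \cite{KF19}.

The arguments are topological and give no lower bound on the size of the bistable domain. For $N$ samples of a continuous distribution, the domain of Theorem \ref{th1} may shrink to nothing as $N\to\infty$. Corollary \ref{cor}(c) covers only distributions close to discrete ones. In particular, we do not prove the continuum diagram of \cite{KF19}. Its Hopf curve has no counterpart among the equilibria of \eqref{model}, whose spectrum is real. We have also not decided whether two excitable units of equal weight can sustain a stable oscillation.

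\appendix*
\section{Signs of the growth rates at the equilibria}

Here we prove Lemma \ref{neg}. At an equilibrium of \eqref{two} with parameters in $S$, put $r=\sin\phi$. The two equations give
\begin{equation}
1-\cos x=\varepsilon Kr,\qquad 1-\cos y\leq(1-\varepsilon)K(1-r).\label{eqs}
\end{equation}
In particular, $0\leq r\leq1$.

\emph{Case (b).} By compactness, it suffices to check the limits of equilibria as $\varepsilon\to0$. They satisfy $x=0$, $\phi=-y\in[0,\pi]$ and
\[
1-\cos\phi\leq K(1-\sin\phi).
\]
In the limit, $\Lambda_1=-K$ and $\operatorname{tr}J=\Lambda_2=-\sin\phi-K\cos\phi$. The last expression is negative for $\phi\leq\pi/2$.

For $\phi=\pi-\psi$ with $0\leq\psi<\pi/2$, the displayed inequality and $K<2$ give $K\sin\psi<1-\cos\psi$. Hence $\psi>0$ and $K<\tan(\psi/2)<\tan\psi$, so that $-\sin\psi+K\cos\psi<0$.

\emph{Case (a).} Now $K=1$ and $\varepsilon\leq1/3$. By \eqref{eqs}, we may take $|x|,|y|<\pi/2$, and then $\phi=x-y\in[0,\pi)$. Moreover,
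\begin{align}
\sin\frac\phi2&\leq\Big|\sin\frac x2\Big|+\Big|\sin\frac y2\Big|\nonumber\\
&\leq\frac{\sqrt{\varepsilon r}+\sqrt{(1-\varepsilon)(1-r)}}{\sqrt2}\leq\frac1{\sqrt2},\label{half}
\end{align}
so $\phi\leq\pi/2$. The numerator in \eqref{half} equals $\cos(\arcsin\sqrt r-\arcsin\sqrt\varepsilon)$. For $r\geq12/13$, it is therefore largest at $r=12/13$ and $\varepsilon=1/3$, which would give
\[
\sin\frac\phi2\leq\frac{\sqrt2+1/\sqrt3}{\sqrt{13}}<\frac2{\sqrt{13}}.
\]
This contradicts $\sin\phi\geq12/13$. Consequently,
\[
r<\frac{12}{13},\qquad \cos\phi>\frac5{13},\qquad w:=\tan\frac\phi2<\frac23 .
\]

From $\cos x\geq1-r/3$ we obtain
\[
2\sin x\leq\tfrac23+\tfrac32\sin^2x\leq\tfrac23+r-\tfrac16r^2 .
\]
Using $y=x-\phi$ and $r(1+w^2)=2w$, it follows that
\begin{align*}
(1+w^2)\operatorname{tr}J&=2\sin x-2w\cos x-1+w^2\\
&\leq-\tfrac13+w^2(1-r)+\big(\tfrac23wr-\tfrac16r^2\big).
\end{align*}
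Here $w^2(1-r)\leq w^2(1-w)^2\leq1/16$. The last bracket is at most $\tfrac49r-\tfrac16r^2\leq136/507$. Since
\[
\frac1{16}+\frac{136}{507}=\frac{2683}{8112}<\frac13,
\]
we have $\operatorname{tr}J<0$.

Next, $\cos x>9/13$ gives $\Lambda_1<\sqrt{88}/13-31/39<0$. Finally, $y\leq x$ and $\operatorname{tr}J<0$ give $2\sin y<\cos\phi$. Hence $\Lambda_2\leq\sin y-\cos\phi<0$, which completes the proof.

\begin{thebibliography}{99}
\bibitem{SK86} S. Shinomoto and Y. Kuramoto, Prog. Theor. Phys. \textbf{75}, 1105 (1986).
\bibitem{TSTC07} C. J. Tessone, A. Scir\`e, R. Toral, and P. Colet, Phys. Rev. E \textbf{75}, 016203 (2007).
\bibitem{LCT10} L. F. Lafuerza, P. Colet, and R. Toral, Phys. Rev. Lett. \textbf{105}, 084101 (2010).
\bibitem{KF19} V. Klinshov and I. Franovi\'c, \emph{Two scenarios for the onset and suppression of collective oscillations in heterogeneous populations of active rotators}, arXiv:1906.09578 (2019).
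\bibitem{OA08} E. Ott and T. M. Antonsen, Chaos \textbf{18}, 037113 (2008).
\bibitem{SSK88} H. Sakaguchi, S. Shinomoto, and Y. Kuramoto, Prog. Theor. Phys. \textbf{79}, 600 (1988).
\bibitem{CS08} L. M. Childs and S. H. Strogatz, Chaos \textbf{18}, 043128 (2008).
\bibitem{PDRDM19} B. Pietras, F. Devalle, A. Roxin, A. Daffertshofer, and E. Montbri\'o, Phys. Rev. E \textbf{100}, 042412 (2019).
\bibitem{BGKM91} C. Baesens, J. Guckenheimer, S. Kim, and R. S. MacKay, Physica D \textbf{49}, 387 (1991).
\bibitem{BM18} C. Baesens and R. S. MacKay, Nonlinearity \textbf{31}, 2928 (2018).
\bibitem{BM13} C. Baesens and R. S. MacKay, Nonlinearity \textbf{26}, 3043 (2013).
\bibitem{GPPP12} G. Giacomin, K. Pakdaman, X. Pellegrin, and C. Poquet, SIAM J. Math. Anal. \textbf{44}, 4165 (2012).
\bibitem{GLP14} G. Giacomin, E. Lu\c{c}on, and C. Poquet, J. Dyn. Differ. Equ. \textbf{26}, 333 (2014).
\bibitem{TZT08} C. J. Tessone, D. H. Zanette, and R. Toral, Eur. Phys. J. B \textbf{62}, 319 (2008).
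\bibitem{ZT16} M. A. Zaks and P. Tomov, Phys. Rev. E \textbf{93}, 020201(R) (2016).
\bibitem{S74} S. Smale, in \emph{Lectures on Mathematics in the Life Sciences}, Vol.~6 (American Mathematical Society, Providence, 1974).
\bibitem{MS05} R. E. Mirollo and S. H. Strogatz, Physica D \textbf{205}, 249 (2005).
\bibitem{VM08} M. Verwoerd and O. Mason, SIAM J. Appl. Dyn. Syst. \textbf{7}, 134 (2008).
\bibitem{BDP12} J. C. Bronski, L. DeVille, and M. J. Park, Chaos \textbf{22}, 033133 (2012).
\bibitem{S87} S. Schecter, SIAM J. Math. Anal. \textbf{18}, 1142 (1987).
\bibitem{CL90} S.-N. Chow and X.-B. Lin, Differential Integral Equations \textbf{3}, 435 (1990).
\bibitem{N81} S. P. Novikov, Soviet Math. Dokl. \textbf{24}, 222 (1981).
\bibitem{SSTC98} L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, and L. O. Chua, \emph{Methods of Qualitative Theory in Nonlinear Dynamics, Part I} (World Scientific, Singapore, 1998).
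\bibitem{ER96} G. B. Ermentrout and J. Rinzel, SIAM J. Appl. Math. \textbf{56}, 1107 (1996).
\bibitem{F67} F. B. Fuller, Amer. J. Math. \textbf{89}, 133 (1967).
\end{thebibliography}

\end{document}
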